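\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\tM{\mathcal{M}}
\def\tC{\mathcal{C}}
\def\tD{\mathcal{D}}
\def\tT{\mathcal{T}}
\def\hx{\hat{x}}
\def\hX{\hat{X}}
\def\aT{\alpha_{\mathrm{T}}}
\def\aH{\alpha_{\mathrm{H}}}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\orth}{orth}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overfitting in symmetric Tucker decomposition of sample moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

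\begin{document}
\maketitle

\begin{abstract}
The symmetric Tucker decomposition of a sample moment tensor is computed in two phases: a higher-order eigenvalue decomposition (HOEVD), followed by projected gradient descent (PGD) towards the best approximation. We ask whether the best approximation is actually the better estimator. We answer this with exact thresholds for the whitened third moment of $p\approx\alpha n^{3/2}$ samples in $\R^n$ with a non-Gaussian subspace of fixed dimension. For one direction of skewness $\kappa$, the best approximation recovers the direction if $\alpha>1/|\kappa|$, and aligns with a single data point if $\alpha<1/|\kappa|$. HOEVD has threshold $\sqrt2/\kappa^2$, above which PGD turns its partial recovery into full recovery. Hence for $\kappa^2>2$ there is a range of sample sizes in which the algorithm is consistent while the global optimum of its objective is orthogonal to the signal. Whitening is essential, even if the population covariance is the identity: without it, HOEVD needs order $n^{5/3}$ samples.
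\end{abstract}

\section{Introduction}

A symmetric rank-$r$ Tucker decomposition summarizes a symmetric tensor by a small core and an orthonormal matrix $Q\in\R^{n\times r}$. When the tensor is a sample moment, the span of $Q$ serves as an estimate of the directions in which the data are not Gaussian.

Jin, Kileel, Kolda and Ward \cite{JKKW} made this practical in high dimensions. They initialize with HOEVD and improve the fit with PGD, never forming the tensor. To detect anomalies, they whiten the data and decompose the third moment. Their experiments show the second phase improving on the first, and they ask when the limit of PGD is a global optimizer.

We ask a question that comes before that one: \emph{is the global optimizer a better estimate than the output of the algorithm?} One would expect so. For a low-rank tensor with additive Gaussian noise, the best approximation is the maximum likelihood estimator, and it tolerates polynomially more noise than HOEVD. A sample moment behaves differently, because every observation contributes a rank-one term which the optimizer can fit. We show that, for strongly skewed data, the algorithm needs fewer samples than the optimizer does.

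\subsection{Related works}

The worst-case approximation error of HOEVD is well understood \cite{LMV,FG}. For estimation under additive noise \cite{MR}, sharp thresholds are known for maximum likelihood \cite{JLM} and for unfolding \cite{BHH,SMG}, and iterative refinement is known to improve on unfolding \cite{ZX,FD}. These results assume independent noise entries, up to symmetry, which a sample moment does not have.

Our model is that of non-Gaussian component analysis \cite{BKSSM}. In the range that we study, the spectral-norm error of the third sample moment is known to have order $n^{3/2}/p$ \cite{GR,ACS}. Dudeja and Hsu \cite{DH} and Auddy and Yuan \cite{AY} therefore work with truncated or otherwise modified moments. Spurious spike-like solutions are also familiar in independent component analysis \cite{SV}. We are not aware of an earlier exact threshold for the best Tucker approximation of a sample moment.

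The closest spectral result is by Damian, Lee and Bruna \cite{DLB}, for supervised multi-index models. They point out that the diagonal terms in the Gram matrix of an unfolded order-three Hermite tensor force $p\gtrsim n^{5/3}$. By deleting those terms they reach order $n^{3/2}$, with an unspecified constant. We show that in our setting ordinary sample whitening has the same effect as the deletion, and we find the constants with and without it.

Several techniques are borrowed. The separation of large from small projections follows \cite{ALPT}. The resolvent treatment of spikes follows \cite{BGN}, and the leave-one-out step follows \cite{AFWZ}. Lemma~\ref{lem:mart} is a martingale Lindeberg argument in the spirit of \cite{C,BvH}.

\subsection{Our contributions}

First, we determine the limit of the best Tucker approximation, for every fixed rank and every core of full multilinear rank. It keeps some signal directions exactly and spends the rest of its rank on individual data points (Theorem~\ref{thm:tucker}).

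Second, we compute the threshold and the limiting overlaps of HOEVD, and show that whitening changes the exponent of its sample complexity (Theorem~\ref{thm:hoevd}).

Third, we prove that PGD started from HOEVD is consistent all the way down to the HOEVD threshold. This holds for every constant step size and without sample splitting (Theorem~\ref{thm:pgd}). Table~\ref{tab} displays the rank-one case.

\begin{table}[ht]
\centering\small
\caption{Recovering one direction of skewness $\kappa$ from $p$ samples in $\R^n$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
estimator & sample size $p_*$ & limiting squared overlap above $p_*$\\
\midrule
best Tucker approximation & $n^{3/2}/|\kappa|$ & $1$\\
HOEVD, centered data & $n^{5/3}/|\kappa|^{4/3}$ & $1-(p_*/p)^3$\\
HOEVD, whitened data & $\sqrt2\,n^{3/2}/\kappa^2$ & $1-(p_*/p)^2$\\
HOEVD and then PGD, whitened data & $\sqrt2\,n^{3/2}/\kappa^2$ suffices & $1$\\
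\bottomrule
\end{tabular}
\end{table}

\section{Tucker decomposition of the sample skewness}

\subsection{Notation and background}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the matrix spectral norm, and $\St(n,r)$ for the $n\times r$ matrices with orthonormal columns. For an order-three tensor $\tT$, the flattening along the first mode is $\mat(\tT)$, and the matrix obtained by contracting that mode with $u$ is $\tT[u]$. The Tucker product satisfies $x^{\otimes3}\cdot(A_1,A_2,A_3)=A_1^\top x\otimes A_2^\top x\otimes A_3^\top x$. We put $\|\tT\|_\sigma=\max_{\|u\|=1}\|\tT[u]\|_2$.

Limits are taken in probability as $n\to\infty$, and ``whp'' means with probability tending to one. Matrix error terms $O(\cdot)$ and $o_P(\cdot)$ refer to the spectral norm. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$. Throughout,
\[
n^{3/2}\lesssim p\lesssim n^{5/3},\qquad \lambda:=n^{3/2}/p,\qquad \delta:=n^{-1/10}.
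\]

\subsection{Problem statement}

Fix $r$ and a sub-Gaussian vector $z\in\R^r$ with mean zero and identity covariance. We observe independent copies $x_1,\dots,x_p$ of
\begin{equation}\label{eq:model}
x=Uz+U_\perp g,\qquad g\sim\mathcal N(0,I_{n-r})\text{ independent of }z,
\end{equation}
where $[U,U_\perp]$ is an unknown orthogonal matrix. The goal is to estimate the span of $U$. The tensor $\tC=\E x^{\otimes3}$ is supported on this span. With $C=\mat(\tC)$, we may rotate $z$ so that
\[
B:=CC^\top=U\diag(\theta_1,\dots,\theta_r)U^\top,\qquad\theta_1\ge\dots\ge\theta_r.
\]
We assume $\theta_r>0$. For $r=1$ we have $\theta_1=\kappa^2$, where $\kappa=\E z^3$.

Let $\mu$ be the sample mean, $\xi_i=x_i-\mu$, $\Sigma=p^{-1}\sum_i\xi_i\xi_i^\top$ and $y_i=\Sigma^{-1/2}\xi_i$. The whitened and the centered third moments are
\[
\tM=\frac1p\sum_iy_i^{\otimes3},\qquad \tM_c=\frac1p\sum_i\xi_i^{\otimes3}.
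\]
A \emph{best Tucker approximation} corresponds to a maximizer $Q_\star\in\St(n,r)$ of
\[
F(Q)=\|\tM\cdot(Q,Q,Q)\|^2 .
\]
\emph{HOEVD} returns the leading $r$ eigenvectors $Q_0$ of $G=\mat(\tM)\mat(\tM)^\top$. We define $G_c$ and $Q_c$ in the same way from $\tM_c$. \emph{PGD} \cite[Algorithm 1]{JKKW} with step size $\gamma$ iterates
\begin{equation}\label{eq:pgd}
Q_{t+1}=\orth\big(Q_t+\gamma\nabla F(Q_t)\big),\qquad\nabla F(Q)=6KK^\top Q,\quad K=\mat\big(\tM\cdot(I,Q,Q)\big),
\end{equation}
where $\orth$ is the orthonormal factor of the QR decomposition.

\begin{remark}
An invertible affine change of the data only rotates the $y_i$, so it leaves the scores $Q^\top y_i$ of the three whitened methods unchanged. In this sense \eqref{eq:model} covers the linear factor model of \cite{JKKW} when the factors are sub-Gaussian.
\end{remark}

\section{Recovery analysis}

\subsection{Main statements}

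For $0\le m\le r$, let $F_m=\max_{A\in\St(n,m)}\|\tC\cdot(A,A,A)\|^2$, so that $F_0=0$ and $F_r=\|\tC\|^2$. The maximum is attained inside the span of $U$, so it does not depend on $n$. Define
\[
\Lambda_m=F_m+\frac{r-m}{\alpha^2},\qquad
\aT=\max_{0\le m<r}\sqrt{\frac{r-m}{F_r-F_m}},\qquad
\aH=\frac{\sqrt2}{\theta_r}.
\]

\begin{theorem}\label{thm:tucker}
Let $p/n^{3/2}\to\alpha\in(0,\infty)$. Then $F(Q_\star)\to\max_m\Lambda_m$. If this maximum is attained at a unique $m$, then:
\begin{enumerate}
\item[(a)] $m$ singular values of $U^\top Q_\star$ tend to $1$, and the others tend to $0$;
\item[(b)] there are $r-m$ distinct samples with $\|Q_\star^\top y_i\|/\|y_i\|\to1$.
\end{enumerate}
If $\alpha>\aT$, then $\|Q_\star Q_\star^\top-UU^\top\|\to0$. If $\alpha<\aT$, then $\sigma_{\min}(U^\top Q_\star)\to0$.
\end{theorem}

\begin{theorem}\label{thm:hoevd}
\begin{enumerate}
\item[(a)] If $p/n^{3/2}\to\alpha\in(0,\infty)$, then
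\[
U^\top Q_0Q_0^\top U\to\diag\Big(\big(1-2\alpha^{-2}\theta_j^{-2}\big)_+\Big)_{j\le r}.
\]
\item[(b)] If $p/n^{5/3}\to\beta\in[0,\infty)$, then
\[
U^\top Q_cQ_c^\top U\to\diag\Big(\big(1-\beta^{-3}\theta_j^{-2}\big)_+\Big)_{j\le r},
\]
where the limit is zero for $\beta=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:pgd}
Let $p/n^{3/2}\to\alpha\in(\aH,\infty)$ and fix any $\gamma>0$. Whp, the iterates \eqref{eq:pgd} started from HOEVD satisfy
\[
\limsup_{t\to\infty}\|Q_tQ_t^\top-UU^\top\|\lesssim n^{-1/10}.
\]
\end{theorem}

Comparing the two thresholds answers our question.

\begin{corollary}\label{cor}
If $\aH<\alpha<\aT$, the two-phase algorithm is consistent and the best Tucker approximation is not. If in addition $\alpha<\theta_1^{-1/2}$, then $U^\top Q_\star\to0$. The interval $(\aH,\aT)$ is nonempty if $\theta_r>6$ and empty if $\theta_r\le2$. If $z$ has independent coordinates, it is nonempty exactly when $\theta_r>2$.
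\end{corollary}

\begin{proof}
The first claim combines Theorems~\ref{thm:tucker} and~\ref{thm:pgd}. Projecting $\tC$ in only one mode shows that $F_m\le\theta_1+\dots+\theta_m$. This gives the second claim, and also $\aT\le\theta_r^{-1/2}$. Deleting the last column of $U$ loses at most $\theta_r$ in each mode, so $F_r-F_{r-1}\le3\theta_r$ and $\aT\ge(3\theta_r)^{-1/2}$. With independent coordinates the core is diagonal and the total loss is $\theta_r$, so $\aT=\theta_r^{-1/2}$.
\end{proof}

\begin{remark}
Rare anomalies fall in this regime. Let $z$ be the standardized indicator of an event of probability $\varepsilon<1/2$. Then $\kappa^2=1/(\varepsilon(1-\varepsilon))-4$, which exceeds $2$ for $\varepsilon<(3-\sqrt3)/6\approx0.21$. As $\varepsilon\to0$, we have $\aH\sim\sqrt2\,\varepsilon$ and $\aT\sim\sqrt\varepsilon$, so the advantage of the algorithm is unbounded.
\end{remark}

The next three subsections prove the theorems. Standard tools are collected in Appendix~\ref{app:tools}, and the supporting propositions and lemmas are proved in the later appendices. By rotation invariance we take $U$ to be the first $r$ columns of $I_n$.

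\subsection{The best Tucker approximation}

Put $\hx_i=x_i/\sqrt n$, and let $\hX_J$ have columns $\hx_i$, $i\in J$. The next proposition says that on any subspace of bounded dimension, $\tM$ looks like $\tC$ plus a few orthogonal rank-one terms of weight $\lambda$.

\begin{proposition}\label{prop:slice}
Whp, for all $i,j$,
\begin{equation}\label{eq:basic}
\|\Sigma-I\|_2+\|\mu\|\lesssim\sqrt{n/p},\qquad
|\ip{\hx_i}{\hx_j}-1_{i=j}|+\|U^\top\hx_i\|\lesssim\frac{\log n}{\sqrt n}.
\end{equation}
Moreover, whp the following holds for all unit vectors $u$. The set $J(u)=\{i:|\ip u{\hx_i}|>\delta\}$ has $O(\delta^{-2})$ elements, and every $J\supseteq J(u)$ with $|J|\le n^{1/4}$ satisfies
\begin{equation}\label{eq:slice}
\tM[u]=\tC[u]+\lambda\sum_{i\in J}\ip u{\hx_i}\,\hx_i\hx_i^\top+O(\delta).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:slice}. By \eqref{eq:basic},
\begin{equation}\label{eq:gram}
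[U,\hX_J]^\top[U,\hX_J]=I+O(\delta)\qquad\text{whenever }|J|\le2n^{1/4}.
\end{equation}
In particular, $\|\tM\|_\sigma\lesssim1$.

\begin{proof}[Proof of Theorem~\ref{thm:tucker}]
Let $Q\in\St(n,r)$ have columns $q_j$, and let $J\supseteq\bigcup_jJ(q_j)$ with $|J|\le n^{1/4}$. By \eqref{eq:gram}, there are orthonormal vectors $v_i\perp U$, $i\in J$, whose matrix is $\hX_J+O(\delta)$. With $\tD=\lambda\sum_{i\in J}v_i^{\otimes3}$, equation \eqref{eq:slice} gives, uniformly in $Q$,
\begin{equation}\label{eq:F}
F(Q)=\|(\tC+\tD)\cdot(Q,Q,Q)\|^2+O(\delta).
\end{equation}

\emph{Lower bound.} Let $Q$ span an $m$-dimensional subspace of $\operatorname{span}U$ that attains $F_m$, together with $\hx_1,\dots,\hx_{r-m}$. Including these indices in $J$ gives $F(Q)=\Lambda_m+o(1)$.

\emph{Upper bound.} We show that mixing the two summands does not help. Both sides of \eqref{eq:F} depend only on the span of $Q$. By the singular value decomposition of $U^\top Q$, we may therefore assume
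\[
q_j=c_ja_j+s_jb_j,\qquad c_j^2+s_j^2=1,\qquad c_1\ge\dots\ge c_r\ge0,\quad s_j\ge0,
\]
with orthonormal $a_j\in\operatorname{span}U$ and orthonormal $b_j\perp U$. Write $\tC_{jkl}=\tC\cdot(a_j,a_k,a_l)$ and $\tD_{jkl}=\tD\cdot(b_j,b_k,b_l)$. For $j\le k\le l$, Cauchy--Schwarz bounds the squared $(j,k,l)$ entry in \eqref{eq:F}:
\[
(c_jc_kc_l\tC_{jkl}+s_js_ks_l\tD_{jkl})^2
\le(c_j^2c_k^2+s_k^2s_l^2)(c_l^2\tC_{jkl}^2+s_j^2\tD_{jkl}^2)
\le c_l^2\tC_{jkl}^2+s_j^2\tD_{jkl}^2 .
\]
Set $c_0=1$, $c_{r+1}=0$ and $\pi_m=c_m^2-c_{m+1}^2$ for $0\le m\le r$. These weights are nonnegative and sum to one, with $c_l^2=\sum_{m\ge l}\pi_m$ and $s_j^2=\sum_{m<j}\pi_m$. Let $P_m$ project onto the span of $b_{m+1},\dots,b_r$. Summing over all entries,
\begin{equation}\label{eq:round}
F(Q)\le\sum_{m=0}^r\pi_m\big(F_m+\|\tD\cdot(P_m,P_m,P_m)\|^2\big)+O(\delta).
\end{equation}
Put $t_i=\|P_mv_i\|^2$. Then $|v_i^\top P_mv_j|\le\sqrt{t_i}$ and $\sum_j(v_i^\top P_mv_j)^2\le t_i$, so
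\begin{equation}\label{eq:diag}
\|\tD\cdot(P_m,P_m,P_m)\|^2=\lambda^2\sum_{i,j}(v_i^\top P_mv_j)^3\le\lambda^2\sum_it_i^{3/2}\le\lambda^2\sum_it_i\le\lambda^2(r-m).
\end{equation}
Thus $F(Q)\le\sum_m\pi_m\Lambda_m+o(1)$, which identifies the limit of $F(Q_\star)$.

\emph{The maximizer.} For $Q=Q_\star$, the two bounds force $\pi_m\to0$ whenever $\Lambda_m$ is not maximal. If the maximizing $m$ is unique, then $\pi_m\to1$, which is (a). In that case \eqref{eq:diag} must be asymptotically tight. For each $\epsilon>0$, the $t_i$ below $1-\epsilon$ then sum to $o(1)$, so at least $r-m$ of the $t_i$ are at least $1-\epsilon$. Since $\|q_j-b_j\|\to0$ for $j>m$, and $y_i/\|y_i\|-v_i\to0$ uniformly by \eqref{eq:basic}, we obtain (b).

Finally, if $\alpha>\aT$, then $m=r$ is the unique maximizer. If $\alpha<\aT$, then $\Lambda_r$ is not maximal and $c_r^2=\pi_r\to0$.
\end{proof}

\subsection{HOEVD and the effect of whitening}

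Let $\ell(\theta)=2$ for $0\le\theta\le1$, and $\ell(\theta)=\theta+1/\theta$ for $\theta>1$.

\begin{definition}
A sequence of random symmetric matrices $H\in\R^{n\times n}$ is \emph{Wigner-like} if $\|H\|_2\to2$ and $\lambda_{\max}(H+\theta uu^\top)\to\ell(\theta)$ for every $\theta\ge0$ and every deterministic sequence of unit vectors $u$.
\end{definition}

Adding a symmetric $o_P(1)$ term preserves this property.

\begin{lemma}\label{lem:spike}
Let $H$ be Wigner-like and fix $\vartheta_1,\dots,\vartheta_r\ge0$. Let $P$ project onto the leading $r$ eigenvectors of $H+U\diag(\vartheta_j)U^\top$. Then $U^\top PU\to\diag((1-\vartheta_j^{-2})_+)$. If all $\vartheta_j>1$, then whp the $r$th and $(r+1)$st eigenvalues differ by at least a positive constant.
\end{lemma}

The noise in $G$ is described by the matrices
\[
\phi_i=\operatorname{vec}(x_ix_i^\top-I),\qquad Z_i=x_i\phi_i^\top-C,\qquad W=\frac1{p^2}\sum_{i\ne j}Z_iZ_j^\top .
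\]
Note that $\E Z_i=0$. Let $W^{(i)}$ be $W$ without the terms that involve $x_i$.

\begin{proposition}\label{prop:wigner}
The matrices $W/(\sqrt2\lambda)$ and $\sqrt{p/n}\,(\Sigma-I)$ are Wigner-like. Also, $\max_i\|W-W^{(i)}\|_2\to0$.
\end{proposition}

\begin{proposition}\label{prop:center}
We have $G_c=(n^2/p)\Sigma+B+W+o_P(1)$.
\end{proposition}

For $p\asymp n^{3/2}$, the first term fluctuates by $n^{1/4}$ and hides $B$. Whitening replaces it by a multiple of the identity. This is not a small perturbation of the Gram matrix, and the content of the next result is that it leaves no trace of order one.

\begin{proposition}\label{prop:white}
If $p\asymp n^{3/2}$, there is a random scalar $\omega\to1$ with $\omega^2G=(n^2/p)I+B+W+o_P(1)$.
\end{proposition}

These four statements are proved in Appendices~\ref{app:spike}--\ref{app:white}.

\begin{proof}[Proof of Theorem~\ref{thm:hoevd}]
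By Propositions~\ref{prop:wigner} and~\ref{prop:white}, the matrix $(\omega^2G-(n^2/p)I)/(\sqrt2\lambda)$ is a Wigner-like matrix plus $(\alpha/\sqrt2)B$. Lemma~\ref{lem:spike} gives (a).

For (b), let $\sigma=n^{5/2}/p^{3/2}$. Then $1/\sigma\to\beta^{3/2}$ and $\lambda/\sigma=\sqrt p/n\to0$. By Propositions~\ref{prop:wigner} and~\ref{prop:center},
\[
\sigma^{-1}\big(G_c-(n^2/p)I\big)=\sqrt{p/n}\,(\Sigma-I)+\beta^{3/2}B+o_P(1),
\]
and Lemma~\ref{lem:spike} applies again.
\end{proof}

\subsection{Consistency of PGD}

The data points may offer PGD a higher objective value than the signal. We show that HOEVD is nearly orthogonal to all of them, and that PGD reaches the signal before they have any effect.

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
We track three quantities:
\[
h(Q)=\|U_\perp^\top Q(U^\top Q)^{-1}\|_2,\qquad
\eta(Q)=\max_i\|Q^\top\hx_i\|,\qquad
e(Q)=\|(\tM-\tC)\cdot(I,Q,Q)\|.
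\]
Here $h$ is the tangent of the largest principal angle to $U$. By Theorem~\ref{thm:hoevd}(a), whp $h(Q_0)\le h_0$ for a constant $h_0>0$.

\emph{Step 1: $\eta(Q_0)\to0$.} Let $P^{(i)}$ project onto the leading $r$ eigenvectors of $B+W^{(i)}$. It is independent of $x_i$, so sub-Gaussian tails and a union bound give $\max_i\|P^{(i)}x_i\|\le\log n$ whp. By Lemma~\ref{lem:spike}, $B+W$ has a gap of constant size after its $r$th eigenvalue. Propositions~\ref{prop:wigner} and~\ref{prop:white} and the Davis--Kahan theorem then give $\max_i\|P^{(i)}-Q_0Q_0^\top\|_2\to0$. The claim follows.

\emph{Step 2: the error in the gradient.} With $J=\bigcup_jJ(q_j)$, equations \eqref{eq:slice} and \eqref{eq:gram} give
\[
e(Q)\lesssim\Big(\sum_{i\in J}\|Q^\top\hx_i\|^4\Big)^{1/2}+\delta\le\eta(Q)\,\|\hX_J^\top Q\|+\delta .
\]
Both $\eta(Q)$ and $\|\hX_J^\top Q\|$ are $O(\delta+\min(1,h(Q)))$. Hence, whp for all $Q$,
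\begin{equation}\label{eq:e}
e(Q)\lesssim\min\big(\eta(Q),h(Q)^2\big)+\delta .
\end{equation}

\emph{Step 3: one iteration.} Suppose $h(Q)\le h_0$. Let $Q'=Q+\gamma\nabla F(Q)$ and $Q^+=\orth(Q')$. We have $C(QQ^\top\otimes QQ^\top)C^\top=UNU^\top$ for a bounded $r\times r$ matrix $N\succeq\theta_r(1+h_0^2)^{-2}I$. By \eqref{eq:pgd},
\[
Q'=Q+6\gamma\,UNU^\top Q+O(e(Q)).
\]
Thus $U^\top Q'=(I+6\gamma N)U^\top Q+O(e(Q))$ and $U_\perp^\top Q'=U_\perp^\top Q+O(e(Q))$. Also $Q^\top Q'\succeq I$, so $Q^+=Q'R^{-1}$ with $\|R^{-1}\|_2\le1$. Whenever $e(Q)$ is below a small constant, it follows that
\begin{equation}\label{eq:step}
h(Q^+)\le\varrho\,h(Q)+O(e(Q)),\qquad\eta(Q^+)\le\eta(Q)+O(\delta+e(Q)),
\end{equation}
where $\varrho=(1+6\gamma\theta_r(1+h_0^2)^{-2})^{-1}<1$.

\emph{Step 4: all iterations.} By \eqref{eq:e} and \eqref{eq:step}, there is a constant $h_1\in(0,h_0]$ such that $h(Q)\le h_1$ implies
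\begin{equation}\label{eq:trap}
h(Q^+)\le\tfrac{1+\varrho}2\,h(Q)+O(\delta).
\end{equation}
Fix $t_0$ with $\varrho^{t_0}h_0<h_1/2$. By Step 1 and induction over these finitely many steps, $\eta(Q_t)\to0$, $e(Q_t)\to0$ and $h(Q_t)\le\varrho^th_0+o_P(1)$ for $t\le t_0$. So whp $h(Q_{t_0})\le h_1$. From then on \eqref{eq:trap} keeps $h(Q_t)\le h_1$, and it gives $\limsup_th(Q_t)\lesssim\delta$.
\end{proof}

\section{Conclusion and future work}

For the sample skewness, fitting the tensor and estimating the subspace are different tasks. The best approximation compares $\kappa^2$ with $\lambda^2$, the energy of one data point. After whitening, HOEVD averages the data points into a multiple of the identity, and compares $\kappa^2$ with $\sqrt2\lambda$. When $\sqrt2\lambda<\kappa^2<\lambda^2$, PGD succeeds because it does not find the global optimum. We leave three questions open.
\begin{enumerate}
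\item \textbf{Higher orders.} Our results are for order three. It is unclear for which orders $d$ whitening alone brings HOEVD down to $n^{d/2}$ samples.
\item \textbf{Streaming.} We analyze full-batch methods. A batch drawn from whitened data is not itself white, so the thresholds should depend on the batch size.
\item \textbf{Below the HOEVD threshold.} We do not prove that PGD fails for $\alpha<\aH$, and we do not claim that $\aH$ is optimal among efficient algorithms.
\end{enumerate}

\appendix

\section{Supporting theorems}\label{app:tools}

We use standard sub-Gaussian tail, net and covariance estimates, and symmetrization and contraction \cite{V}. We also use the following facts.

\begin{itemize}
\item[(S1)] A polynomial in $x$ of degree at most six, with values in a Euclidean space, has $L^q$ norm at most $C_q$ times its $L^2$ norm. To see this, expand in an orthonormal basis of the finite-dimensional space of such polynomials in $z$, and apply Gaussian hypercontractivity to the coefficients.

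\item[(S2)] \cite{T} For independent centered $n\times m$ matrices $Y_i$, with $v=\max(\|\sum\E Y_iY_i^\top\|_2,\|\sum\E Y_i^\top Y_i\|_2)$,
\[
\Big(\E\big\|\textstyle\sum Y_i\big\|_2^2\Big)^{1/2}\lesssim\sqrt{v\log(n+m)}+\log(n+m)\big(\E\max_i\|Y_i\|_2^2\big)^{1/2}.
\]

\item[(S3)] \cite{BGN} The Gaussian orthogonal ensemble (GOE), with variance $1/n$ off the diagonal and $2/n$ on it, is Wigner-like.

\item[(S4)] \cite{M} If $O$ is Haar distributed on $SO(m)$ and $f$ is $L$-Lipschitz in the Frobenius metric, then $\Pr(|f(O)-\E f|>t)\le2\exp(-cmt^2/L^2)$.
\end{itemize}

Here is a consequence of (S1) and (S2). Let $Y(x)$ be an $n\times m$ matrix polynomial of degree at most six, where $n\le m\le n^2$. Suppose $\E(u^\top Yw)^2\le s^2$ for all unit $u,w$. Then for $t\le p$,
\begin{equation}\label{eq:sum}
\Big(\E\Big\|\sum_{i\le t}\big(Y(x_i)-\E Y\big)\Big\|_2^2\Big)^{1/2}\lesssim s\sqrt{pm}\,\log n .
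\end{equation}
Indeed $v\le pms^2$, and $\E\max_i\|Y(x_i)\|^2\le(p\,\E\|Y\|^6)^{1/3}\lesssim p^{1/3}nms^2\lesssim pms^2$.

\section{Proof of Proposition~\ref{prop:slice}}\label{app:slice}

The bounds \eqref{eq:basic} are standard sub-Gaussian estimates. A net argument and a union bound show that, with probability $1-O(e^{-n})$,
\[
\sum_{i\in I}\ip u{x_i}^2\lesssim n+|I|\log p\qquad\text{for all unit }u\text{ and all }I\subseteq[p].
\]
Apply this to $I(u)=\{i:|\ip u{x_i}|>\log n\}$. The left side is at least $|I(u)|\log^2n$, so $|I(u)|\log p\lesssim n$. Therefore
\begin{equation}\label{eq:large}
\sum_{i\in I(u)}\ip u{x_i}^2\lesssim n,\qquad|J(u)|\lesssim\delta^{-2},\qquad\sum_{i\le p}|\ip u{x_i}|^3\lesssim p\log^3n .
\end{equation}

Let $\psi(t)$ be the cube of $t$ after clipping $t$ to $[-\log n,\log n]$. It is $3\log^2n$-Lipschitz, so symmetrization and contraction give
\[
\E\sup_{\|u\|=1}\Big|\frac1p\sum_i\psi(\ip u{x_i})-\E\psi(\ip ux)\Big|\lesssim\sqrt{n/p}\,\log^2n=o(\delta).
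\]
By sub-Gaussianity, $\E\psi(\ip ux)=\tC\cdot(u,u,u)+o(\delta)$. The terms $\ip u{x_i}^3$ and $\psi(\ip u{x_i})$ differ only for $i\in I(u)$. By \eqref{eq:large}, the indices in $I(u)\setminus J(u)$ change the average by $O(\delta\sqrt n\cdot n/p)=O(\delta)$. The values of $\psi$ on $J(u)$ contribute $O(\delta^{-2}p^{-1}\log^3n)$. Hence $\tM_0=p^{-1}\sum_ix_i^{\otimes3}$ satisfies
\begin{equation}\label{eq:cubic}
(\tM_0-\tC)\cdot(u,u,u)=\lambda\sum_{i\in J'}\ip u{\hx_i}^3+O(\delta)
\end{equation}
with $J'=J(u)$. By \eqref{eq:gram}, the same holds for any $J'\supseteq J(u)$ with $|J'|\le2n^{1/4}$, since the added terms total at most $\lambda\delta\sum_{J'}\ip u{\hx_i}^2\lesssim\delta$.

Now take $J$ as in the statement and a unit vector $w$. Let $J'$ be the union of $J$ with the sets belonging to the directions of $u+w$ and $u-w$. Polarizing \eqref{eq:cubic} by $6ab^2=(a+b)^3+(a-b)^3-2a^3$ gives
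\[
(\tM_0-\tC)\cdot(u,w,w)=\lambda\sum_{i\in J'}\ip u{\hx_i}\ip w{\hx_i}^2+O(\delta).
\]
On $J'\setminus J$ we have $|\ip u{\hx_i}|\le\delta$, so these terms total $O(\delta)$. This proves \eqref{eq:slice} for $\tM_0$, and shows $\|\tM_0\|_\sigma\lesssim1$. By \eqref{eq:basic}, centering and whitening each change the tensor by $O(\sqrt{n/p})=O(\delta)$ in the norm $\|\cdot\|_\sigma$. So \eqref{eq:slice} holds for $\tM$. \qed

\section{Proof of Lemma~\ref{lem:spike}}\label{app:spike}

Fix $y>2$ and write $y=\zeta+1/\zeta$ with $\zeta>1$. Whp $R=(yI-H)^{-1}\succ0$, and then $\lambda_{\max}(H+\theta uu^\top)<y$ if and only if $\theta\,u^\top Ru<1$. Taking $\theta$ on either side of $\zeta$ shows that $u^\top Ru\to1/\zeta$. By polarization, $U^\top RU\to I_r/\zeta$.

Let $H'=H+U\diag(\vartheta_j)U^\top$. For all large $y$, the Woodbury identity gives
\[
U^\top(yI-H')^{-1}U\to\diag\big(1/(\zeta-\vartheta_j)\big).
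\]
By Stieltjes inversion, $1/(\zeta-\vartheta)=\int(y-t)^{-1}d\nu_\vartheta(t)$, where $\nu_\vartheta$ has density $\sqrt{4-t^2}/(2\pi(1+\vartheta^2-\vartheta t))$ on $(-2,2)$ and an atom of mass $(1-\vartheta^{-2})_+$ at $\ell(\vartheta)$. The spectrum of $H'$ is whp bounded, so convergence of these transforms implies weak convergence of the spectral measures. If $P_s$ denotes the spectral projector of $H'$ for $(s,\infty)$, then
\[
U^\top P_sU\to\diag\big(\nu_{\vartheta_j}((s,\infty))\big)
\]
whenever $s$ is not an atom.

For $s=2-\epsilon$ the limit is positive definite, so whp $P_{2-\epsilon}$ has rank at least $r$. By Weyl's inequality, whp $P_{2+\epsilon}$ has rank at most $r$. Thus $P_{2+\epsilon}\preceq P\preceq P_{2-\epsilon}$, and we let $\epsilon\to0$. If all $\vartheta_j>1$, then whp $P_s$ has rank exactly $r$ for each fixed $s\in(2,\min_j\ell(\vartheta_j))$. This gives the gap. \qed

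\section{Proof of Proposition~\ref{prop:wigner}}\label{app:wigner}

We reveal the samples one at a time and use the following comparison.

\begin{lemma}\label{lem:mart}
Let $D_1,\dots,D_p$ be symmetric $n\times n$ martingale differences with $\E\|D_t\|_2^q\le C_qn^{-q/4}$ for every $q$. Let $0\le v_t\lesssim1/p$ be deterministic with $\sum v_t\to1$, and let $\eta_t$ be predictable with $\sum\E\eta_t\lesssim n^{-1/5}$. Suppose that for every orthonormal basis $(u_j)$ and every $j$,
\begin{equation}\label{eq:hyp}
\sum_{k=1}^n\Big|\E_{t-1}(u_j^\top D_tu_k)^2-\frac{v_t}n\Big|\le\eta_t .
\end{equation}
Then $\sum_tD_t$ is Wigner-like.
\end{lemma}

\begin{proof}
Let $b=\log^2n$ and $\Phi(A)=b^{-1}\log\tr e^{bA}$, so that $|\Phi-\lambda_{\max}|\le1/\log n$. Let $\Psi=\psi\circ\Phi$, where $\psi$ and its first three derivatives are bounded. We show that
\begin{equation}\label{eq:lind}
\E\Psi\Big(A_0+\sum_tD_t\Big)-\E\Psi\Big(A_0+\sum_t\sqrt{v_t}\,H_t\Big)\to0
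\end{equation}
for deterministic symmetric $A_0$ and independent GOE matrices $H_t$. The lemma follows from (S3) and \eqref{eq:lind}, applied to both $D_t$ and $-D_t$.

\emph{Expansion.} For symmetric $A,D$, put $\rho=e^{bA}/\tr e^{bA}$. Duhamel's formula gives
\[
\frac{\tr e^{b(A+D)}}{\tr e^{bA}}=1+\sum_{m\ge1}\frac{b^m\tau_m}{m!},\qquad
\tau_m=\int\tr(\rho^{s_1}D\cdots\rho^{s_m}D)\,ds,
\]
where $ds$ is the uniform probability measure on the simplex $\{s_j\ge0,\ \sum s_j=1\}$. We claim that
\[
|\tau_m|\le\|D\|_2^{m-2}\tr(\rho D^2)\qquad(m\ge2).
\]
By the three-lines theorem, the supremum of the modulus of the integrand over imaginary shifts of the $s_j$ is log-convex on the simplex. It is therefore largest at a vertex. There, all powers of $\rho$ but one are unitary, and Cauchy--Schwarz gives the bound $\|\rho^{1/2}D\|^2\|D\|_2^{m-2}$, as claimed. Also $\tau_1^2\le\tr(\rho D^2)$.

Taylor's formula for $\zeta\mapsto\psi(\Phi(A)+b^{-1}\log(1+\zeta))$ now shows that, for $\|D\|_2\le n^{-1/8}$,
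\begin{equation}\label{eq:taylor}
\Psi(A+D)=\Psi(A)+k_1\tau_1+k_2\tau_2+k_3\tau_1^2+O\big(b^3n^{-1/8}\tr(\rho D^2)\big).
\end{equation}
The coefficients $k_i$ depend only on $A$ and are $O(b^2)$. For larger $D$ the remainder is $O(b^2(1+\|D\|_2^2))$. By the moment assumption, that case contributes $O(n^{-10})$ in expectation.

\emph{Replacement.} Take $A=A_0+\sum_{s<t}D_s+\sum_{s>t}\sqrt{v_s}H_s$. Condition on the past and on the $H_s$ with $s>t$. Let $(\rho_j,u_j)$ be the eigenpairs of $\rho$. Then
\[
\tau_2=\sum_{j,k}w_{jk}(u_j^\top Du_k)^2,\qquad
w_{jk}=\int_0^1\rho_j^s\rho_k^{1-s}\,ds\le\frac{\rho_j+\rho_k}2,\qquad
\tau_1^2\le\sum_j\rho_j(u_j^\top Du_j)^2 .
\]
For $D=D_t$, assumption \eqref{eq:hyp} gives the conditional bounds
\[
\E\tau_1=0,\quad\Big|\E\tau_2-\frac{v_t}n\sum_{j,k}w_{jk}\Big|\le\eta_t,\quad
\E\tau_1^2\le\frac{v_t}n+\eta_t,\quad\E\tr(\rho D^2)\le v_t+\eta_t .
\]
The matrix $\sqrt{v_t}H_t$ satisfies the same assumptions with $v_t/n$ in place of $\eta_t$. We subtract the two expansions \eqref{eq:taylor} and sum over $t$. The difference in \eqref{eq:lind} is $O(b^2n^{-1/5}+b^3n^{-1/8})$.
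\end{proof}

All cumulants of $x$ of order at least three are fixed tensors supported on the first $r$ coordinates. We use this repeatedly.

\medskip\noindent\textbf{The covariance.}
Take $D_t=(x_tx_t^\top-I)/\sqrt{pn}$ and $v_t=1/p$. Every $L^q$ norm of $\|D_t\|_2$ is $O(\sqrt{n/p})=O(n^{-1/4})$. For orthonormal $u,w$, we have $\E\ip ux^2\ip wx^2=1+O(\|U^\top w\|^2)$. So \eqref{eq:hyp} holds with $\eta_t\lesssim1/(pn)$. Finally, $\sum_tD_t$ differs from $\sqrt{p/n}\,(\Sigma-I)$ by $\sqrt{p/n}\,\mu\mu^\top=o_P(1)$.

\medskip\noindent\textbf{Moments of one sample.}
For symmetric $A$, let $q_A=x^\top Ax-\tr A$. Then $\E q_A^2\lesssim\|A\|^2$. For unit $u,w$,
\begin{equation}\label{eq:cum}
\E\ip ux\ip wxq_Aq_{A'}=2\ip uw\ip A{A'}+O(\|A\|_2\|A'\|_2),\qquad\E\ip uxq_A=O(\|A\|_2).
\end{equation}
To see this, expand in cumulants over partitions of the indices. Centering removes the partitions in which the two indices of $A$, or of $A'$, form a block. The pairings that match $u$ with $w$ give the main term. The other pairings give $u^\top AA'w$ or $w^\top AA'u$. A partition with a larger block gives a bounded number of products of entries of $u,w,A,A'$ and of their pairwise contractions, and each product is $O(\|A\|_2\|A'\|_2)$.

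With $\Delta=\|x\|^2-n$, we have $\|\phi\|^2-n^2=(2n-2)\Delta+\Delta^2-n$. Here $\E\Delta^4\lesssim n^2$ and $\E\Delta\ip ux^2=O(1)$. Hence
\begin{equation}\label{eq:phi}
\E(\|\phi\|^2-n^2)^2\lesssim n^3,\qquad\E(\|\phi\|^2-n^2)xx^\top=O(n),\qquad\E ZZ^\top=n^2I+O(n).
\end{equation}

\medskip\noindent\textbf{Partial sums.}
Fix $t$ and let $S=\sum_{i<t}Z_i$. We view $S$ both as an $n\times n^2$ matrix and as a tensor with symmetric slices $S[u]$. We claim
\begin{equation}\label{eq:S}
\E\|S\|_2^2\lesssim pn^2\log^2n,\qquad\E\|S\|_\sigma^2\lesssim p^2\log^6n,\qquad
\E\|SS^\top-(t-1)n^2I\|_2\lesssim pn^{7/4}\log n .
\end{equation}
The first bound is \eqref{eq:sum} with $s=O(1)$, by \eqref{eq:cum}. The second follows from H\"older's inequality and \eqref{eq:large}, whose exceptional event has probability $O(e^{-n})$ and is negligible.

For the third, \eqref{eq:phi} and \eqref{eq:sum} with $s\lesssim n^2$ give
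\[
\E\Big\|\sum_{i<t}Z_iZ_i^\top-(t-1)n^2I\Big\|_2\lesssim n^{5/2}\sqrt p\log n+pn\lesssim pn^{7/4}\log n .
\]
The off-diagonal part of $SS^\top$ is four times the average of $S_IS_{I^c}^\top$ over subsets $I\subseteq[t-1]$, where $S_I=\sum_{i\in I}Z_i$. Condition on $S_{I^c}$ and apply \eqref{eq:sum} to $Y=ZS_{I^c}^\top$, with $s\lesssim\|S_{I^c}\|_2$. This gives $\E\|S_IS_{I^c}^\top\|_2\lesssim pn^{3/2}\log^2n$, which proves \eqref{eq:S}.

\medskip\noindent\textbf{The matrix $W$.}
We have $W/(\sqrt2\lambda)=\sum_tD_t$, where
\[
D_t=\frac{Z_tS^\top+SZ_t^\top}{\sqrt2\,pn^{3/2}},\qquad\text{and we put}\qquad v_t=\frac{2(t-1)}{p^2}.
\]
Given $S$, the $L^q$ norm of $\|Z_tS^\top\|$ is $O(\sqrt n\|S\|)$, by \eqref{eq:cum} and (S1). The $L^q$ norm of $\|S\|$ is $O(\sqrt p\,n^{3/2})$, by the Marcinkiewicz--Zygmund inequality in Hilbert space. So $\|D_t\|_2$ has $L^q$ norm $O(\sqrt{n/p})=O(n^{-1/4})$.

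For orthonormal $u,w$, equation \eqref{eq:cum} gives
\[
\E_{t-1}(u^\top D_tw)^2=\frac{u^\top SS^\top u+w^\top SS^\top w+O(\|S\|_\sigma^2)}{p^2n^3}.
\]
It also gives $\E_{t-1}(u^\top D_tu)^2\lesssim\|S\|_2^2/(p^2n^3)$. Thus \eqref{eq:hyp} holds with
\[
\eta_t\lesssim\frac{n\|SS^\top-(t-1)n^2I\|_2+n\|S\|_\sigma^2+\|S\|_2^2+pn^2}{p^2n^3}.
\]
By \eqref{eq:S}, $\sum_t\E\eta_t\lesssim n^{-1/4}\log n+(p/n^2)\log^6n\lesssim n^{-1/5}$, so Lemma~\ref{lem:mart} applies.

Finally, each $W-W^{(i)}$ has the law of $\sqrt2\lambda D_p$. Hence $\E\max_i\|W-W^{(i)}\|_2^8\lesssim p/n^2\to0$. \qed

\section{Proof of Proposition~\ref{prop:center}}\label{app:center}

Let $X$ and $X_c$ have columns $x_i$ and $\xi_i$. Whp both have spectral norm $O(\sqrt p)$. We have $G_c=p^{-2}X_c(\ip{\xi_i}{\xi_j}^2)_{ij}X_c^\top$. Put $a_i=\ip\mu{x_i}-\|\mu\|^2/2$ and $b_i=\|x_i\|^2-n/2+a_i^2$. Then
\[
\ip{\xi_i}{\xi_j}^2=\ip{\phi_i}{\phi_j}+(b_i+b_j)-2(a_i+a_j)\ip{x_i}{x_j}+2a_ia_j .
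\]
The term $b_i+b_j$ drops out because $X_c\mathbf1=0$. Separating $x_i/p$ from $\mu$ shows that whp $\max_i|a_i|\lesssim\sqrt{n/p}\,\log n$. So the last two terms form a matrix of spectral norm $o_P(p)$. With $T=(\ip{\phi_i}{\phi_j})_{ij}-n^2I_p$, we obtain
\[
G_c=(n^2/p)\Sigma+p^{-2}X_cTX_c^\top+o_P(1).
\]

Next we replace $X_c=X-\mu\mathbf1^\top$ by $X$. Since $\mu\to0$, it suffices that $XT\mathbf1$ and $\mathbf1^\top T\mathbf1$ are $O_P(p^2)$. By \eqref{eq:phi} and Cauchy--Schwarz, the diagonal of $T$ contributes $O_P(pn^{3/2})$ to each. The off-diagonal contributions are
\[
\sum_{i\ne j}Z_i\phi_j+(p-1)\sum_jC\phi_j\qquad\text{and}\qquad\sum_{i\ne j}\ip{\phi_i}{\phi_j}.
\]
In each double sum, terms with different unordered pairs are uncorrelated. Also $\E\phi\phi^\top=O(1)$, $\E\|Z\|^2\lesssim n^3$ and $\E\|\phi\|^2\lesssim n^2$. The three sums are therefore $O_P(pn^{3/2})$, $O_P(p^{3/2})$ and $O_P(pn)$, which is enough.

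Finally, with $S=\sum_{i\le p}Z_i$,
\[
XTX^\top=\sum_i(\|\phi_i\|^2-n^2)x_ix_i^\top+(p-1)(SC^\top+CS^\top)+p(p-1)B+p^2W .
\]
By \eqref{eq:phi} and \eqref{eq:sum} with $s\lesssim n^{3/2}$, the first sum is $O_P(pn+n^2\sqrt p\log n)=o_P(p^2)$. By \eqref{eq:sum} with $Y=ZC^\top$, we have $SC^\top=O_P(\sqrt{pn}\log n)=o_P(p)$. \qed

\section{Proof of Proposition~\ref{prop:white}}\label{app:white}

We run the whitening backwards. The centered data are obtained from whitened data by a linear map whose main block is independent of them.

\medskip\noindent\textbf{An independent factor.}
Split the coordinates into blocks of sizes $r$ and $m=n-r$, and factor
\[
\Sigma=LL^\top,\qquad L=\begin{pmatrix}\Sigma_{11}^{1/2}&0\\\Sigma_{21}\Sigma_{11}^{-1/2}&\Omega^{1/2}\end{pmatrix},\qquad
\Omega=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}.
\]
Whp $L=I+O(n^{-1/4})$. Let $\tilde Y=L^{-1}X_c$, with third moment $\tilde\tM$ and Gram matrix $\tilde G$. The matrix $V=\Sigma^{-1/2}L$ is orthogonal, $V=I+o_P(1)$, and $y_i=V\tilde y_i$. So $G=V\tilde GV^\top$. Since $B+W=O_P(1)$, it suffices to prove the proposition for $\tilde G$.

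Condition on the latent vectors $z_i$, assuming that $\Sigma_{11}$ is invertible. Let $\Gamma$ be the lower, Gaussian block of $X$. Let $\Pi$ project onto the orthogonal complement of $\mathbf1$ and the first $r$ rows of $X$. Then $\Omega=\Gamma\Pi\Gamma^\top/p$, and the lower block of $\tilde Y$ is $\Omega^{-1/2}\Gamma\Pi$. The two polar factors of a standard Gaussian matrix are independent. Hence $p\Omega$ is a Wishart matrix with $p-r-1$ degrees of freedom, independent of $\tilde Y$.

Put $\omega=\tr\Omega/m$. In distribution, jointly with $\tilde Y$, we may write $\Omega-\omega I=O\Lambda O^\top$. Here $\tr\Lambda=0$, whp $\|\Lambda\|_2\lesssim n^{-1/4}$, and $O$ is Haar on $SO(m)$ and independent of $(\tilde Y,\Lambda,\omega)$. Let $E=0_r\oplus O\Lambda O^\top$.

\medskip\noindent\textbf{Bounds on slices.}
Whp, every slice $A=\tilde\tM[u]$ with $\|u\|=1$ satisfies
\begin{equation}\label{eq:A}
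\|A\|_2\lesssim1,\qquad\|A\|\lesssim n^{1/4},\qquad\|A^2\|\lesssim n^{3/20},\qquad|\tr A|\lesssim\sqrt n\log n .
\end{equation}
These bounds are invariant under rotation, so we check them for $\tM$. The first follows from Proposition~\ref{prop:slice}. The second holds because $\|G\|_2\lesssim\|G_c\|_2\lesssim\sqrt n$, by Proposition~\ref{prop:center}. By \eqref{eq:slice}, all but $O(\delta^{-2})$ eigenvalues of $A$ are $O(\delta)$. Hence $\|A^2\|^2\lesssim\delta^{-2}+\delta^2\|A\|^2\lesssim n^{3/10}$. Lastly, with $u'=\Sigma^{-1/2}u$,
\[
\tr A=\frac1p\sum_i(\|\xi_i\|^2-n)\ip{u'}{\xi_i}+\ip{\tM_c[u']}{\Sigma^{-1}-I}.
\]
By \eqref{eq:basic}, the two terms are $O(\sqrt n\log n)$ and $O(n^{1/4}\cdot n^{1/4})$.

\medskip\noindent\textbf{Comparison of the Gram matrices.}
Let $\Xi=L^\top L$. Since $\xi_i=L\tilde y_i$, we have
\[
u^\top L^{-1}G_cL^{-\top}u=\tr(A\Xi A\Xi),\qquad u^\top\tilde Gu=\tr A^2 .
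\]
The lower right block of $\Xi$ is $\Omega$. So $\Xi-(\omega I+E)$ has rank at most $2r$ and spectral norm $O(n^{-1/4})$. As $\|A\|_2\lesssim1$, it follows that
\begin{equation}\label{eq:fu}
u^\top\big(L^{-1}G_cL^{-\top}-\omega^2\tilde G\big)u=f_u(O)+O(n^{-1/4}),\qquad f_u(O)=2\omega\tr(A^2E)+\tr(AEAE),
\end{equation}
uniformly in $u$.

Condition on $(\tilde Y,\Lambda,\omega)$, assuming \eqref{eq:A}, $\|\Lambda\|_2\lesssim n^{-1/4}$ and $\omega\le2$. Rotation invariance and $\tr\Lambda=0$ give $\E E=0$ and, on the lower block,
\[
\E E_{ij}E_{kl}=\frac{\|\Lambda\|^2}{(m-1)(m+2)}\Big(1_{i=k}1_{j=l}+1_{i=l}1_{j=k}-\frac2m1_{i=j}1_{k=l}\Big).
\]
The prefactor is $O(n^{-3/2})$. The trace of the lower block of $A$ is $\tr A+O(1)$. Therefore
\[
|\E f_u|\lesssim n^{-3/2}\big((|\tr A|+1)^2+\|A\|^2\big)\lesssim n^{-1/2}\log^2n .
\]
The Lipschitz constant of $f_u$ is at most a constant times
\[
\|\Lambda\|_2\big(\|A^2\|+\|A\|_2\|\Lambda\|_2\|A\|\big)\lesssim n^{-1/10}.
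\]
By (S4), $\Pr(|f_u|>\epsilon)\le2\exp(-c\epsilon^2n^{6/5})$ for fixed $\epsilon>0$ and large $n$. Since $f_u$ is a quadratic form in $u$, a union bound over a $\frac14$-net of size $9^n$ gives $\sup_{\|u\|=1}|f_u|\to0$.

Now \eqref{eq:fu}, Proposition~\ref{prop:center} and $L^{-1}\Sigma L^{-\top}=I$ yield
\[
\omega^2\tilde G=\frac{n^2}pI+L^{-1}(B+W)L^{-\top}+o_P(1)=\frac{n^2}pI+B+W+o_P(1).
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. (2020).
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. (2010).
\bibitem{ACS} O. Al-Ghattas, J. Chen and D. Sanz-Alonso, Sharp concentration of simple random tensors (2025).
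\bibitem{AY} A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability (2023).
\bibitem{BHH} G. Ben Arous, D. Z. Huang and J. Huang, Long random matrices and tensor unfolding, arXiv:2110.10210.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. (2011).
\bibitem{BKSSM} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. M\"uller, In search of non-Gaussian components of a high-dimensional distribution, J. Mach. Learn. Res. (2006).
\bibitem{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. (2024).
\bibitem{C} S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. (2006).
\bibitem{DLB} A. Damian, J. D. Lee and J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500.
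\bibitem{LMV} L. De Lathauwer, B. De Moor and J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl. (2000).
\bibitem{DH} R. Dudeja and D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526.
\bibitem{FG} M. Fahrbach and M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693.
\bibitem{FD} M. Feldman and D. Donoho, Sharp recovery thresholds of tensor PCA spectral algorithms, NeurIPS (2023).
\bibitem{GR} O. Gu\'edon and M. Rudelson, $L_p$-moments of random vectors via majorizing measures, Adv. Math. (2007).
\bibitem{JLM} A. Jagannath, P. Lopatto and L. Miolane, Statistical thresholds for tensor PCA, arXiv:1812.03403.
\bibitem{JKKW} R. Jin, J. Kileel, T. G. Kolda and R. Ward, Scalable symmetric Tucker tensor decomposition, arXiv:2204.10824.
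\bibitem{M} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MR} A. Montanari and E. Richard, A statistical model for tensor PCA, arXiv:1411.1076.
\bibitem{SV} J. S\"arel\"a and R. Vig\'ario, Overlearning in marginal distribution-based ICA: analysis and solutions, J. Mach. Learn. Res. (2003).
\bibitem{SMG} T. Szwagier, X. Mai and J. H. de Morais Goulart, A random matrix analysis of symmetric tensor unfolding, arXiv:2611.05137.
\bibitem{T} J. A. Tropp, The expected norm of a sum of independent random matrices: an elementary approach, in \emph{High Dimensional Probability VII}, 2016.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{ZX} A. Zhang and D. Xia, Tensor SVD: statistical and computational limits, IEEE Trans. Inform. Theory (2018).
\end{thebibliography}

\end{document}
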